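\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\DT}{\textsf{DebatingTournament}}
\newcommand{\CT}{\textsf{CountbackTournament}}

\title{This House Counts Chips: Hardness and Algorithms\\ for Power-Paired Debating Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each round of a power-paired debating tournament, the teams ranked 1--4 play one game, those ranked 5--8 play another, and so on. Each game awards 3, 2, 1 and 0 points. Neumann and Wiese studied whether a given one of $n$ teams can still finish among the best $b$ when $k$ rounds remain. They gave algorithms with running times $n\cdot2^{(2b)^{O(k)}}$ and $n^{O(k^4)}$, and no lower bound.

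We solve the problem in time $O(n)+2^{O(k)}$ for every $b$, which is polynomial for logarithmically many rounds. If the standings are given as a histogram with counts in binary, we prove that the problem is \NP-complete even for $b=1$. For such inputs and arbitrary $b$, the dependence $2^{O(k)}$ is optimal under the Exponential Time Hypothesis. In power-paired soccer, by contrast, a single inequality decides whether a team can finish first. Finally, if ties are broken by the numbers of first and second places, then the problem with arbitrary $b$ is \NP-complete even when the teams are listed one by one.
\end{abstract}

\section{Introduction}

Halfway through a debating tournament, the corridors fill with people doing arithmetic. They know their points, they have a fair idea of everybody else's, and they want to know whether they can still \emph{break}, that is, finish among the $b$ teams that advance to the knock-out phase. Soccer fans ask the same kind of question every spring. The fans, however, have a list of the remaining fixtures.

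Debaters have no such list, because their tournaments are \emph{power-paired}, a simple form of the Swiss system. Before each round the ranking is cut into consecutive groups, and each group plays one game. In the British Parliamentary format a game has four teams, which receive 3, 2, 1 and 0 points. Thus every result can change who meets whom in all later rounds.

For a fixed schedule, this \emph{elimination problem} is well understood. It reduces to maximum flow in baseball~\cite{Schwartz}, and it is \NP-complete in soccer under the three-point rule~\cite{BGHS,KP01}. Neumann and Wiese~\cite{NW} proved that in debating leagues it is \NP-hard already with two remaining games per team, a case that is tractable in soccer.

They also introduced the power-paired problem, \DT{}, and solved it in time $n\cdot2^{(2b)^{O(k)}}$ and in time $n^{O(k^4)}$ for $n$ teams and $k$ remaining rounds. This leaves two questions. First, the Swiss system is designed to rank $n$ teams in about $\log n$ rounds, and there neither bound is polynomial. Can such tournaments be handled efficiently? Second, is elimination under power pairing ever hard? The reductions for leagues encode a formula in the schedule, and here the input contains no schedule.

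\subsection{Our contribution}

We show that \DT{} can be solved in time $O(n)+2^{O(k)}$ for arbitrary $b$ (Theorem~\ref{thm:alg}). This improves both algorithms of~\cite{NW}. The problem is therefore fixed parameter tractable in $k$ alone, and polynomial time solvable for $k=O(\log n)$.

The algorithm needs only the \emph{histogram} of the standings, which says how many teams have each score. We prove that with this input, written in binary, the problem is \NP-complete even for $b=1$. With this input and arbitrary $b$, a running time of $2^{o(k)}$ times a polynomial would refute the Exponential Time Hypothesis (ETH); see Theorem~\ref{thm:hist}. In power-paired soccer, one inequality decides whether a team can finish first (Proposition~\ref{prop:soccer}). For histograms, then, debating remains harder than soccer when the schedule is taken away, unless $\mathsf{P}=\NP$.

These results use the convention of~\cite{NW} that ties are broken by a fixed order in which our team comes first. A natural alternative is \emph{countback}, which compares the numbers of first places and then of second places. Under countback, deciding whether a team can break is \NP-complete even if the input lists every team separately (Theorem~\ref{thm:cb}).

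One case remains open. Our hard histograms describe exponentially many teams, so we do not determine whether the problem is polynomial time solvable when the teams are listed one by one, the tie-breaking order is fixed, and $k$ is much larger than $\log n$. As in~\cite{NW}, teams may meet repeatedly, and the current standings are an arbitrary part of the input.

All three theorems start from the same observation. Put on each integer $y$ one chip for every team with more than $y$ points. A round then splits each pile as evenly as possible into four parts and moves the parts by $0,1,2,3$. The results of the games decide only how to round. The rounding errors are smooth enough for a dynamic program. On the other hand, once a suitable background is subtracted, chips and missing chips behave like two kinds of particles that annihilate each other, and keeping them apart is hard.

\subsection{Other related work}

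Kern and Paulusma~\cite{KP04} classified the elimination problem for leagues with two teams per game. Aziz et al.~\cite{Aziz} proved that it is \NP-complete to decide whether some draw of a knock-out tournament lets a given player win. Cseh, F\"uhrlich and Lenzner~\cite{CFL} investigated whether a chess player can profit from losing on purpose in a Swiss tournament. For the question studied here this never helps (Lemma~\ref{lem:win}).

Evenly split piles of chips are familiar from deterministic random walks~\cite{CS,CDST} and from the liar machine of Cooper and Ellis~\cite{CE}, where a fixed rule does the rounding. We borrow two ideas from this literature. Lemma~\ref{lem:smooth} compares the rounded process with the linear one by summing the influences of the rounding errors. Section~\ref{sec:remove} adapts the parity-forcing theorem of Cooper, Doerr, Spencer and Tardos~\cite{CDST}; see also the forcing modulo~4 of Doerr and Friedrich~\cite{DF}. Encoding a formula by paths for two commodities goes back to Even, Itai and Shamir~\cite{EIS}. In our setting the network is a fixed lattice, and only a single pile can be inspected at the end.

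\section{Debating Tournaments as Chip Games}

There are teams $t_1,\dots,t_n$ with integer scores $s_1,\dots,s_n$, where $n$ is divisible by~4. Before each round they are ranked by decreasing score, and $t_1$ wins all ties. The teams with ranks $4i+1,\dots,4i+4$ play a game and receive the integer \emph{awards} $0=\alpha_0<\alpha_1<\alpha_2<\alpha_3$ in some order. In debating, $\alpha_j=j$. We allow general awards in this section because Section~\ref{sec:cb} needs them.

\begin{definition}
In \DT{} we have $\alpha_j=j$ and are given the scores, a number $k$ in unary, and a number $b$. We ask whether $t_1$ can \emph{break}, i.e., whether some outcomes of $k$ further rounds leave fewer than $b$ teams with a higher score than $t_1$. A \emph{list input} contains $s_1,\dots,s_n$. A \emph{histogram input} contains $s_1$ and each occurring score with its multiplicity, all in binary.
\end{definition}

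Let $F_r(y)$ be the number of teams with a score above $y$ after $r$ of the remaining rounds. We regard the outcome of a round as an assignment of awards to ranks. If $N_j(i)$ of the first $i$ ranks receive $\alpha_j$, then
\begin{equation}\label{eq:round}
F_{r+1}(y)=\sum_{j=0}^3N_j\bigl(F_r(y-\alpha_j)\bigr).
\end{equation}
Let $\theta=s_1+k\alpha_3$ be the highest score that $t_1$ can reach.

\begin{lemma}\label{lem:win}
Team $t_1$ can break if and only if some outcomes give $F_k(\theta)<b$.
\end{lemma}

\begin{proof}
Necessity holds since $t_1$ ends with a score of at most $\theta$. For sufficiency, replay the given outcomes rank by rank, but in each round let $t_1$ exchange its award with the winner of its game. Let $F'_r$ denote the new counts. We claim that $F'_r(y)\le F_r(y)$ for all $y\ge s_1+r\alpha_3$.

This holds for $r=0$. If $y\ge s_1+(r+1)\alpha_3$, then $F'_{r+1}(y)$ does not count $t_1$, and the exchange helps no other team. Hence $F'_{r+1}(y)\le\sum_jN_j(F'_r(y-\alpha_j))$. By induction and monotonicity of the $N_j$, this is at most $F_{r+1}(y)$. In the end $t_1$ has score $\theta$ and $F'_k(\theta)<b$.
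\end{proof}

An \emph{even split} of an integer $a$, possibly negative, consists of four integers $a^0,\dots,a^3$ that sum to $a$ and differ pairwise by at most one. A \emph{move} takes a configuration $G:\Z\to\Z$, chooses an even split of every $G(y)$, and sends part $j$ from $y$ to $y+\alpha_j$. The new value at a position is the sum of the parts arriving there. A \emph{play} is a sequence $G_0,G_1,\dots$ obtained by moves. We write $a_+=\max(a,0)$ and use the following facts throughout.
\begin{itemize}
\item If $a\le4c$ for an integer $c$, then all parts are at most $c$, and likewise for $\ge$. So a move preserves upper and lower bounds that are multiples of~4, and $(a-4c)_+=\sum_j(a^j-c)_+$.
\item Negating all parts gives the even splits of $-a$. Adding $c$ to all parts gives those of $a+4c$.
\end{itemize}
Let $D_r$ be the set of numbers obtained from $\theta$ by subtracting $k-r$ awards. The values on $D_{r+1}$ depend only on the splits chosen on $D_r$, so we may restrict plays to these sets.

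\begin{lemma}\label{lem:play}
For any outcomes, $F_0,\dots,F_k$ is a play. Conversely, consider a play on $D_0,\dots,D_k$ that starts with $F_0$. Suppose that for every $r<k$, its nonzero values at distinct points of $D_r$ differ by at least~$4$. Then it arises from some outcomes.
\end{lemma}

\begin{proof}
The numbers $N_0(i),\dots,N_3(i)$ form an even split of $i$, so the first claim follows from~\eqref{eq:round}. For the converse we proceed round by round. A multiple of~4 has only one even split. An even split of $4i+c$ with $1\le c\le3$ is given by the $c$ indices of its larger parts. We realize it by giving the corresponding awards to the ranks $4i+1,\dots,4i+c$. By assumption, no game is subject to two such requirements.
\end{proof}

Since $N_j(i)$ depends only on the game containing rank $i$, at most $|D_r|$ games of a round matter. For $\alpha_j=j$ these are at most $3k+1$ games, and their outcomes form a certificate. Hence \DT{} is in \NP{} for both kinds of input.

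The functions $F_r$ are nonnegative and monotone. The next lemma removes both restrictions.

\begin{lemma}\label{lem:tilt}
Let $k\ge1$, integers $\theta<\theta^*$, a positive multiple $\Gamma$ of~$4$, and $G_0:D_0\to\{-\Gamma,\dots,\Gamma\}$ be given. In polynomial time we can compute a number $b$ and a histogram of $O(\Gamma k\alpha_3)$ teams with scores in $D_0\cup\{\theta^*\}$ such that $t_1$ can break in $k$ rounds if and only if some play from $G_0$ has $G_k(\theta)\ge5$.
\end{lemma}

\begin{proof}
Let $L_r(y)=16\Gamma(\theta+1-y)+4\Gamma r\sum_j\alpha_j$. These values are multiples of~4, and the unique move from $L_r$ leads to $L_{r+1}$. So $(G_r)$ is a play if and only if $(L_r-G_r)$ is one.

The function $F_0=L_0-G_0$ is positive and decreasing on $D_0$. Give $F_0(\theta)$ teams the score $\theta^*$. For consecutive elements $y'<y$ of $D_0$, give $F_0(y')-F_0(y)$ teams the score $y$. Give the score $\min D_0=\theta-k\alpha_3$ to $t_1$ and to at most three more teams, so that $n$ is divisible by~4. Set $b=L_k(\theta)-4$.

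Every play has $|G_r|\le\Gamma$, so the values of $L_r-G_r$ at distinct points differ by at least~4. The claim follows from Lemmas~\ref{lem:win} and~\ref{lem:play}.
\end{proof}

\section{Tournaments Given by a Histogram}

In this section $\alpha_j=j$.

\begin{theorem}\label{thm:hist}
For histogram inputs, \DT{} is \NP-complete even if $b=1$. For histogram inputs with arbitrary $b$, it cannot be solved in time $2^{o(k)}$ times a polynomial in the input length, unless ETH fails.
\end{theorem}

We reduce from 3-SAT. Under ETH it has no algorithm with running time $2^{o(|\varphi|)}$, where $|\varphi|$ counts the variables and clauses of the formula $\varphi$~\cite{IPZ}. We may assume that each clause is \emph{positive} or \emph{negative}, meaning that all its literals have that sign. To achieve this, replace $\neg x$ by a new variable $x'$ and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. Number the clauses $C_1,\dots,C_m$ so that the positive ones come first.

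We first encode $\varphi$ in a routing problem. Then we express the routing problem by a play in which chips may be added and removed at prescribed places and times. Finally, we absorb these interventions into the initial standings.

\subsection{A routing problem}

Position $v$ at time $r$ is called the \emph{site} $(u,v)$, where $u=3r-v$. We say that it lies in \emph{column} $u$ and \emph{row} $v$. Thus $u+v$ is divisible by~3, and a step leads from $(u,v)$ to $(u+3-j,v+j)$ for some $j\in\{0,1,2,3\}$.

We will define red and blue \emph{particles}, each with a birth site and a \emph{limit}, and a time $T$. A \emph{routing} gives each particle a path from its birth until time $T$. It is \emph{valid} if no site is visited by both colours, no red particle enters a row above its limit, and no blue particle enters a column above its limit.

Clause $C_c$ has \emph{hurdles} $(c,p)$ for $0\le p<6|C_c|$. Number its variables $\ell=0,1,\dots$ according to a fixed order of all variables. The six hurdles with $6\ell\le p\le6\ell+5$ belong to variable $\ell$. One of them is the \emph{literal hurdle}: it has $p=6\ell+2$ if $C_c$ is positive and $p=6\ell+1$ if $C_c$ is negative. The other five are \emph{fixed}.

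There is one \emph{slot} for each fixed hurdle, and one for each variable. The slot of a variable contains all its literal hurdles. We list the slots variable by variable. For a variable $x$ we list
\begin{enumerate}
\item its fixed hurdles that precede their literal hurdle, by increasing $c$,
\item the slot of $x$,
\item its fixed hurdles that follow their literal hurdle, by decreasing $c$.
\end{enumerate}
Hurdles of the same clause are listed by increasing $p$. The resulting order has a \emph{nesting property}: if a slot between those of $(c,6\ell)$ and $(c,6\ell+5)$ contains no hurdle of $C_c$, then it belongs to a fixed hurdle of a later clause.

Number the slots $1,\dots,I$. Slot $i$ owns the rows $9i-1$, $9i$ and $9i+1$. Let $a_c=24c+1$. We place hurdle $(c,p)$ at the unique site of column $a_c+p$ in the rows of its slot. In particular, the literal hurdles in slot $i$ lie in row $9i$ for positive clauses and in row $9i+1$ for negative clauses.

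Each slot $i$ has one red particle, with limit $9i+1$. It is born at the fixed hurdle of the slot, or at $(0,9i)$ if the slot belongs to a variable. Each clause $C_c$ has one blue particle, born at $(a_c,2)$, with limit $a_c+6|C_c|-1$. Set
\[
V=9I+1,\qquad U=24m+20,\qquad T=U+V.
\]
All red limits are at most $V$, and all blue limits are at most $U$. All births and hurdles occur by time $T/3$. After that time, particles of different colours that respect their limits cannot meet.

\begin{lemma}\label{lem:complete}
If $\varphi$ is satisfiable, then there is a valid routing in which every particle ends exactly at its limit.
\end{lemma}

\begin{proof}
Fix a satisfying assignment. The particle of a true variable moves from row $9i$ to row $9i+1$ in its first step. A red particle born in row $9i-1$ moves to row $9i$ in its first step. Otherwise red particles keep their rows. Observe that
\begin{itemize}
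\item[(R1)] a red particle is in a row $\equiv2\pmod3$ only when it is born at a fixed hurdle;
\item[(R2)] a red particle born in column $u$ never visits column $u+1$ or a column below $u$.
\end{itemize}

Consider a clause $C_c$. Let $p^*\in\{6\ell+1,6\ell+2\}$ index the hurdle of its first true literal. Its blue particle crosses the rows of each slot within a single column $a_c+o$, where we call $o$ the \emph{offset}. At the slot of hurdle $(c,p)$ we choose
\[
o=\begin{cases}
p+1&\text{if }p<p^*,\\
p^*&\text{if }p^*\le p\le6\ell+3,\\
6\ell+3&\text{if }p>6\ell+3.
\end{cases}
\]
At any other slot the particle keeps its previous offset, which is initially~0. The offset grows by at most~2 before each slot $i+1$. The particle makes this change in one step, from its first site in the rows $9i+2,\dots,9i+4$. This step ends before row $9i+8$, where the slot begins.

We check that there is no collision. At a fixed hurdle $(c,p)$ we have $o=p+1$ or $o<p$, so (R2) applies. At a literal hurdle with $p<p^*$, the red particle is in the row of the hurdle, and column $a_c+p+1$ has no site in that row. For $p=p^*$ the blue particle visits the hurdle, and the red one is in its other row. At a literal hurdle with $p>p^*$ the offset is divisible by~3. The blue particle then visits only rows $\equiv2\pmod3$, so (R1) applies.

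Now take a slot without a hurdle of $C_c$. If the offset is divisible by~3, then (R1) applies again, because hurdles of other clauses lie in other columns. Otherwise the slot lies between two hurdles of $C_c$ that belong to the same variable. By the nesting property its red particle is born in a column of at least $a_{c+1}$, which our blue particle never reaches.

Finally, we use the last six steps before time $T$ to move every particle to its limit.
\end{proof}

\begin{lemma}\label{lem:sound}
If there is a valid routing, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Set a variable to true if and only if its particle misses one of its literal hurdles of a positive clause. In that case the particle is in row $9i+1$ at the time of this hurdle and stays there. It therefore visits all its literal hurdles of negative clauses, as these come later. Hence the hurdle of every false literal is visited by a red particle.

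Suppose that $C_c$ is not satisfied. Then all its hurdles are visited by red particles. Let $v_p$ be the row of hurdle $(c,p)$. We show by induction that the blue particle of $C_c$ is in a column above $a_c+p$ whenever its row is at least $v_p$.

The particle visits a site with row below $v_p$ and column at least $a_c+p$. For $p=0$ this is its birth site. For $p>0$ it is its first site with row at least $v_{p-1}$, since $v_p\ge v_{p-1}+7$. If the particle later had row at least $v_p$ and column $a_c+p$, it would have moved along this column in between and hit the hurdle. This proves the claim.

At time $T$ the particle's row is at least $3T-U>V$. By the claim for the last hurdle, it has exceeded its limit, a contradiction.
\end{proof}

\subsection{Testing a routing with one pile}

A \emph{play with sources} $\sigma_0,\sigma_1,\dots$ starts with $g_0=\sigma_0$ and obtains $g_{r+1}$ by making a move from $g_r$ and adding $\sigma_{r+1}$. We think of positive values as red chips and of negative values as blue chips. To enforce the limits, we use the fact that crowded chips cannot stay in place for long.

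\begin{lemma}\label{lem:settle}
Consider a play $(g_r)$ without sources that vanishes on the negative positions and satisfies $\sum_{v<N}g_0(v)_+\le N$.
\begin{itemize}
\item[(a)] For $r\ge2N$ and $v<N$ we have $g_r(v)\le4$.
\item[(b)] If $g_0\ge0$ and the positions $0,\dots,N-1$ hold $N$ chips at time $4N$, then each of them holds exactly one chip at time $3N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $g_r(v_r)\ge5$ with $v_r<N$. Going backwards in time, we find $0\le v_0\le\dots\le v_r$ with $g_i(v_i)\ge5$ for all $i$. Define
\[
\Psi(g,w)=\sum_{v<w}g(v)_++\sum_{w\le v<N}(g(v)-4)_+ .
\]
Let $w=v_{i+1}$ and consider the parts sent in the move from $g_i$. We obtain $\Psi(g_i,w)$ by charging $a_+$ to each part $a$ sent from below $w$, and $(a-1)_+$ to each part sent from $w,\dots,N-1$. The contribution of a position other than $w$ to $\Psi(g_{i+1},w)$ is at most the charge of the parts it receives. Position $w$ contributes $g_{i+1}(w)-4$, while its four parts carry a charge of at least $g_{i+1}(w)-1$. Therefore
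\[
\Psi(g_{i+1},v_{i+1})\le\Psi(g_i,v_{i+1})-3\le\Psi(g_i,v_i)+4(v_{i+1}-v_i)-3.
\]
Summing gives $0\le N+4N-3r$, so $r<2N$.

(b) Let $d_r(w)=\sum_{v\le w}g_r(v)-(w+1)$. Up to time $4N$ we have $d_r(-1)=d_r(N-1)=0$. By (a), from time $2N$ on at most one chip stays at each position in a move. Hence $d_{r+1}(w)\le d_r(w-1)$ for $r\ge2N$ and $0\le w<N$. It follows that
\[
0=d_{4N-1-w}(N-1)\le d_{3N}(w)\le d_{3N-1-w}(-1)=0.\qedhere
\]
\end{proof}

Define
\[
T_1=T+4(U+1),\quad W=3T_1-U-1,\quad T_2=T_1+5(W+1),\quad K=T_2+W/3.
\]
Note that $W$ is divisible by~3 and that $K=O(|\varphi|)$. At time $T_1$, the rows above $W$ correspond exactly to the columns up to $U$. We use the following sources, which all lie in the rows $0,\dots,W$:
\begin{itemize}
\item $+1$ at each red birth site and $-1$ at each blue birth site;
\item at time $T$, $-1$ in each of the columns $0,\dots,U$ that is not a blue limit;
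\item at time $T_1$, $+1$ in each of the rows $0,\dots,W$ that is not a red limit;
\item at time $T_2$, $+4$ in row $W$.
\end{itemize}
The positive sources add up to $W+5$, and the negative ones to $-(U+1)$.

\begin{lemma}\label{lem:key}
Every play with these sources has $g_{T_2}(v)\le4$ for $v<W$. Some play has $g_K(W)\ge5$ if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:settle}(a), applied from time $T_1$ with $N=W+1$.

Let $\varphi$ be satisfiable. We follow the routing of Lemma~\ref{lem:complete}. No two particles share a site, so it defines a play. From time $T$ on, red chips keep their rows and blue chips keep their columns. At time $T_1$ all blue chips are above row $W$. At time $T_2$ there is one chip in each of the rows $0,\dots,W-1$, and there are five in row $W$.

In each of the last $W/3$ moves, the pile in row $W$ splits as $(2,1,1,1)$. The chips in the three rows below $W$ move to row $W$, and the other chips below $W$ advance by three rows. Hence $g_K(W)=5$.

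Conversely, suppose that $g_K(W)\ge5$. From time $T_2$ on, all values below row $W$ are at most~4. If the value in row $W$ were at most~4 at any such time, it would remain so. Thus it is at least~5 throughout, and in each move at least three red chips pass beyond row $W$. With $\Phi_r=\sum_{v\le W}g_r(v)_+$ we obtain
\[
\Phi_{T_2}\ge\Phi_K+3\cdot W/3\ge W+5.
\]
Only positive sources can increase $\Phi$, and they add up to $W+5$. So nothing is lost up to time $T_2$: no red chip passes row $W$, and no site receives both a positive and a negative contribution. Until then the play decomposes into paths of red and blue particles, and the two colours never meet. It remains to verify the limits.

By Lemma~\ref{lem:settle}(b), at time $T^*=T_1+3(W+1)$ each of the rows $0,\dots,W$ holds one red particle. If $v$ is a red limit or $V\le v\le W$, then exactly $v+1$ red particles are born in the rows $0,\dots,v$. Rows never decrease along a path, so these particles are still in those rows at time $T^*$. Hence the red limits are respected. Moreover, the particles born in the rows $V+1,V+2,V+3$ stay there from time $T_1$ until time $T^*$.

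At time $T_1$ the rows $V+1,\dots,W$ are all occupied by red particles. A blue particle in a row up to $V$ could not pass the three rows just mentioned, so it would meet a red particle at time $T^*$. Therefore all $U+1$ blue particles are above row $W$ at time $T_1$, that is, in the columns $0,\dots,U$.

The rules are symmetric in rows and columns. So Lemma~\ref{lem:settle}(b) applies to the blue particles from time $T$ to time $T_1$, and at time $T+3(U+1)$ each of these columns holds one of them. If $u$ is a blue limit, then exactly $u+1$ blue particles are born in the columns $0,\dots,u$. As before, they have not left these columns. We have found a valid routing, and Lemma~\ref{lem:sound} applies.
\end{proof}

\subsection{Removing the sources}\label{sec:remove}

Rows above $W$ never influence the others, and negative rows are empty. We therefore identify a configuration $g$ with the polynomial $\sum_{v=0}^Wg(v)z^v$ modulo $z^{W+1}$. The polynomial $S=1+z+z^2+z^3$ has the inverse $(1-z)/(1-z^4)$, whose coefficients are $0$ and $\pm1$. So for $d\ge1$, the coefficient of $z^j$ in $S^{-d}$ is an integer of absolute value at most
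\begin{equation}\label{eq:coef}
\binom{d+j-1}{j}\le\min\{d^j,\,2^{d+j}\}.
\end{equation}
Given sources $\sigma_0,\dots,\sigma_k$, let
\[
H_r=\sum_{i=r+1}^k4^{i-r}S^{-(i-r)}\sigma_i .
\]
All coefficients of $H_r$ are multiples of~4. The unique move from $H_r$ leads to $SH_r/4=\sigma_{r+1}+H_{r+1}$, and $H_k=0$. This proves the following.

\begin{proposition}\label{prop:force}
On the rows up to $W$, the sequence $(g_r)$ is a play with the given sources if and only if $(g_r+H_r)$ is a play without sources that starts with $\sigma_0+H_0$.
\end{proposition}

Take $k=K$ and the sources of Lemma~\ref{lem:key}. By~\eqref{eq:coef}, the values of $G_0=\sigma_0+H_0$ have $O(K)$ bits, and we can compute them in polynomial time. Apply Lemma~\ref{lem:tilt} with $\theta=W$ and $\theta^*=W+1$, and add $3K$ to all scores to make them nonnegative. We obtain a histogram of polynomial size, with $k=O(|\varphi|)$ remaining rounds, in which $t_1$ can break if and only if $\varphi$ is satisfiable. This proves the second statement of Theorem~\ref{thm:hist}.

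\subsection{Finishing first}

Lemma~\ref{lem:tilt} produces a large value of $b$. For $b=1$ we need a background that has disappeared by the last round, and we create it from additional sources. Let $\rho=T_2^2$ and $k=(W+1)\rho$. To the sources of Lemma~\ref{lem:key} we add
\begin{itemize}
\item at time $T_2$, $-4$ in each of the rows $0,\dots,W$;
\item for $v=0,\dots,W$, a \emph{late source} $-1$ in row $v$ at time $(v+1)\rho$.
\end{itemize}
We write $(h_r)$ for plays with the new sources, and define $H_r$ with respect to them.

\begin{lemma}\label{lem:firstyes}
If $\varphi$ is satisfiable, then some play $(h_r)$ has $h_k(W)=0$ and the following property. For each $r<k$, the function $F'_r=-h_r-H_r$ is nonnegative and nondecreasing on $0,\dots,W$, and its nonzero values differ pairwise by at least~$4$. The function $F'_0$ has this property for every $\varphi$.
\end{lemma}

\begin{proof}
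Follow the play from the proof of Lemma~\ref{lem:key} until time $T_2$. Now there are three blue chips in each of the rows $0,\dots,W-1$, and there is one red chip in row $W$. The red chip stays where it is.

For $v<W$, call the three lowest rows of $\{v,\dots,v+3\}\setminus\{W\}$ the \emph{exits} of $v$. A row with $c\le3$ blue chips sends them to its $c$ highest exits. No row below $W$ receives more than three chips, so we can keep applying this rule. The lowest occupied row is emptied within two moves. Hence all blue chips have passed row $W$ by time $T_2+2W<\rho/2$.

By the same rule, the chip of a late source in a row below $W$ advances in every move and is gone before the next one appears. The last source cancels the red chip, so $h_k(W)=0$.

Fix $r<k$ and $v\le W$, and let $d=(v+1)\rho-r$. If $d<0$, then $F'_r(v)=0$. If $d=0$, then $F'_r(v)=1$. For $d>0$ we claim that
\begin{equation}\label{eq:steep}
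|F'_r(v)-4^d|\le4^d/2.
\end{equation}
The late source of row $v$ contributes exactly $4^d$. By~\eqref{eq:coef}, the other late sources contribute at most $\sum_{j\ge1}4^{d-j\rho}k^j\le4^d/4$ in absolute value. It remains to bound $h_r(v)$ and the contribution of the sources up to time $T_2$.

If $r>\rho/2$, these sources no longer occur in $H_r$, and $|h_r(v)|\le1\le4^d/4$. If $r\le\rho/2$, then $d\ge\rho/2$, and by~\eqref{eq:coef} the total is at most
\[
3+4T_2(W+1)\cdot4^{T_2}\cdot2^{T_2+W}\le2^{7T_2}\le4^d/4.
\]
Here we used $W<T_2$ and $T_2\ge100$. This proves~\eqref{eq:steep}. Since $d$ grows by $\rho$ from one row to the next, the stated property follows. For $r=0$ the argument uses only the sources.
\end{proof}

\begin{lemma}\label{lem:firstno}
If $\varphi$ is not satisfiable, then every play has $h_k(W)\le-1$.
\end{lemma}

\begin{proof}
Up to time $T_2$ the play agrees with a play $(g_r)$ for the old sources, except that $h_{T_2}=g_{T_2}-4$ on the rows $0,\dots,W$. For $0\le i\le W/3$, the values $h_{T_2+i}+4$ on the rows $3i,\dots,W$ continue this play. So Lemma~\ref{lem:key} gives $h_K(W)\le0$, and it also gives $h_{T_2}\le0$ below row $W$. No positive source follows. Hence $h_r\le0$ on all rows up to $W$ for $r\ge K$, and the last source yields $h_k(W)\le-1$.
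\end{proof}

For $v=0,\dots,W$, give $F'_0(v)-F'_0(v-1)$ teams the score $W+1-v$, where $F'_0(-1)=0$. Give the score~0 to $t_1$ and to at most three more teams, so that $n$ is divisible by~4. The counts have $O(k)$ bits, so this takes polynomial time.

We have $F_0(W-v)=F'_0(v)$ for $v\le W$. The substitution $y=W+3r-v$ turns a step $j$ into a step $3-j$, so it maps plays to plays. It maps $D_r$ into the rows up to $W$. By Lemma~\ref{lem:play} and Proposition~\ref{prop:force}, any outcomes therefore yield a play $(h_r)$ with $F_k(3k)=-h_k(W)$. Conversely, the play of Lemma~\ref{lem:firstyes} arises from some outcomes. By Lemmas~\ref{lem:win} and~\ref{lem:firstno}, $t_1$ can finish first if and only if $\varphi$ is satisfiable. This completes the proof of Theorem~\ref{thm:hist}.

\medskip
For comparison, consider power-paired soccer. The number of teams is even, ranks $2i-1$ and $2i$ play each other, and a game awards $(3,0)$, $(0,3)$ or $(1,1)$ points. As before, $t_1$ wins ties.

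\begin{proposition}\label{prop:soccer}
Let $a\ge a'$ be the scores of the two leading teams, which may include $t_1$. In power-paired soccer with $k$ remaining rounds, $t_1$ can finish first if and only if $2a+a'\le3s_1+6k$.
\end{proposition}

\begin{proof}
The two leaders play each other, so $2a+a'$ grows by at least~3 in every round. If $t_1$ finishes first, the final value is at most $3(s_1+3k)$. This proves necessity.

For sufficiency we use induction on $k$. If $a\le s_1+2k$, let $t_1$ win all its games and let all other games be drawn. Otherwise $t_1$ is not the leader, so $a'\ge s_1$. The inequality then implies $k\ge1$ and $a'\le a-3$. Let the second team beat the leader, let $t_1$ win, and let all other games be drawn. The two highest scores become $a$ and $a'+3$, and the inequality holds for $s_1+3$ and $k-1$.
\end{proof}

\section{Tournaments with Countback}\label{sec:cb}

The \emph{record} of a team is the vector $(x_0,x_1,x_2,x_3)$, where $x_j$ counts the games in which it scored $j$ points. In \CT{}, the teams are ranked by points, then by $x_3$, and then by $x_2$. Remaining ties favour $t_1$. This ranking determines both the games and the break. The input lists the record of every team, and all teams have played equally many games. We are also given $b$ and $k$, and ask whether $t_1$ can break.

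\begin{theorem}\label{thm:cb}
\CT{} is \NP-complete, even if all numbers are written in unary.
\end{theorem}

The outcomes of all games form a certificate. For hardness, we construct instances in which $3k$ rounds have been played. With $B=4k+1$, countback is the same as ranking by score for the awards
\[
(\alpha_0,\alpha_1,\alpha_2,\alpha_3)=(0,\ B^2,\ 2B^2+1,\ 3B^2+B).
\]
Different records after the same number of rounds have different scores. Let $\theta$ and $\theta^*$ be the scores of the records $(k,k,k,k)$ and $(0,0,0,3k)$. Then $D_r$ corresponds to the records with sum $3k+r$ and all entries at most $k$.

Subtract $(0,k,k,k)$ from these records. The sets $D_r$ become the layers of the \emph{cone}
\[
\{x\in\Z^4:\ x_0\le k,\ \ x_1,x_2,x_3\le0,\ \ x_0+x_1+x_2+x_3\ge0\},
\]
whose points we again call sites. The time of a site is its coordinate sum, and a move sends part $j$ from $x$ to $x+e_j$, where $e_j$ is the $j$-th unit vector.

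We will construct a configuration $G_0$ with $|G_0|\le8$ from which $G_k(ke_0)\ge5$ can be reached if and only if a given formula is satisfiable. Lemma~\ref{lem:tilt} then yields an instance with $O(k^3)$ teams, which we can list one by one.

We use the following version of planar 3-SAT, which is \NP-complete~\cite{DJPSY}. The incidence graph of variables and clauses is planar, each clause has two or three literals, and each variable occurs twice positively and once negatively.

A planar graph of maximum degree at most~4 can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint grid paths~\cite{Valiant}. Split each grid point into two adjacent points, one taking its north and west edges and the other its south and east edges. This turns the square grid into the hexagonal grid. Since the incidence graph has maximum degree~3, we obtain a subdivision of it in the hexagonal grid.

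The points of $\Z^4$ with $x_3=0$ and coordinate sum~0 form a triangular lattice, in which neighbours differ by $e_i-e_j$ for distinct $i,j\in\{0,1,2\}$. Call $x+e_0,x+e_1,x+e_2$ the \emph{ports} of $x$. Neighbours have exactly one port in common, and other pairs of points have none. Draw the hexagonal grid in this lattice so that each edge becomes a straight path of length~20. Our subdivision is now an induced subgraph of the lattice. We modify it in two ways.

First, consider a variable at a point $x$. Two of its three paths leave in directions $d=e_i-e_j$ and $d'=e_j-e_l$, where $\{i,j,l\}=\{0,1,2\}$. The neighbour differences in the lattice are $\pm d$, $\pm d'$ and $\pm(d+d')$. Replace $x+d'$ by the two points $x+d+d'$ and $x+d+2d'$. Then $x$, $x+d$ and $x+d+d'$ form a triangle with the common port $x+e_i$, the \emph{variable port}. From each corner a path, called a \emph{wire}, leads to one of the three clauses of the variable.

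Second, we can lengthen any wire by one. In the middle of a straight segment with direction $d$, and with $d'$ as above, replace two consecutive points $y+d,y+2d$ by the three points $y+d+d'$, $y+2d+d'$, $y+3d+d'$.

These modifications create no further adjacencies. Colour a corner red if its occurrence is positive and blue otherwise, and alternate the colours along the wires. Use the second modification to ensure that every wire arrives at its clause with the colour red. Let $Y$ be the resulting set of points.

A port is \emph{shared} if it belongs to several points of $Y$, and \emph{private} otherwise. The only triangles are those of the variables, so each edge of a wire has its own shared port. A clause point has one shared port per literal. Every other point has two shared ports and one private port.

Give each blue point the value $-3$. Give each red point the number of its private ports plus one, and let $N$ be the sum of these red values. Translate $Y$ within the lattice so that $x_1\le-4N$ and $x_2\le-2$ on $Y$, keeping the coordinates polynomially bounded. Set $k=3N+\max_{x\in Y}x_0$. Then $Y$ and its ports lie in the cone.

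Finally, put five red chips on the origin. For $1\le i\le k$ and $j\in\{1,2,3\}$, put a red \emph{supply chip} on $i(e_0-e_j)$, except when $j=1$ and $i>k-N$. This defines $G_0$, which has exactly $3k+5$ red chips. We call $\{ie_0:0\le i\le k\}$ the \emph{axis}.

\begin{lemma}
If the formula is satisfiable, then some play has $G_k(ke_0)\ge5$.
\end{lemma}

\begin{proof}
In the first move, each point of $Y$ sends a chip to each private port and to one shared port. A blue point sends its third chip out of the cone along $e_3$. Each clause point uses the shared port on the wire of one true literal. Every other point uses the port towards the variable if the literal of its wire is true, and the port towards the clause otherwise.

A variable port thus receives two red chips or one blue chip, and every other port receives at most one chip. In the second move all blue chips leave the cone along $e_3$.

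Next we separate the $N$ red chips from $Y$. A single chip moves along $e_1$, and a pair splits along $e_0$ and $e_1$. No site receives more than two chips. In the projection to $(x_0,x_2)$, occupied places stay occupied, and each surplus chip advances until it finds an empty place. After $N$ such moves the chips are on distinct lines parallel to $e_1$. They still satisfy $x_0\le k-N$, $x_1<-N$ and $x_2<0$.

Number these chips $1,\dots,N$. Chip $i$ moves along $e_1$ until $x_1=-i$, then along $e_0$ until $x_0=k+1-i$, then along $e_2$ until $x_2=0$, and then along $e_1$ until it reaches the axis. The first legs lie on distinct lines with $x_2<0$. The second and third legs lie in distinct planes $x_1=-i$. The last legs lie on distinct lines with $x_2=0$ and $x_0>k-N$.

The supply chip on $i(e_0-e_j)$ moves along $e_j$ to the axis. No two of all these paths use the same step from the same site. So all parts are $0$ or $1$, and the splits are even. Each site $ie_0$ with $i\ge1$ receives one chip along each of $e_1,e_2,e_3$. If the pile on the axis always sends two chips along $e_0$, it keeps the size~5.
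\end{proof}

\begin{lemma}
If some play has $G_k(ke_0)\ge5$, then the formula is satisfiable.
\end{lemma}

\begin{proof}
Sites of the cone off the axis receive nothing from the axis, so their values stay at most~4. Hence all values on the axis are at least~5. In each of the $k$ moves, the axis therefore sends at least three red chips out of the cone. Together with the five final chips, this accounts for all $3k+5$ red chips. So in the first move no red point of $Y$ uses $e_3$, and no port receives both colours.

By the choice of the values, every point of $Y$ then sends a chip to a shared port. Set a variable to true if and only if its variable port receives a red chip.

A clause point uses the shared port on one of its wires. The next point of this wire has the opposite colour, so it uses its other shared port. Continuing along the wire, we find that the corner uses the variable port. If the corner is red, the variable is true. If it is blue, the port receives no red chip and the variable is false. In both cases the clause is satisfied.
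\end{proof}

This completes the proof of Theorem~\ref{thm:cb}.

\section{Logarithmically Many Rounds}

We return to \DT{}, so $\alpha_j=j$ and $D_r=\{s_1+3r,\dots,s_1+3k\}$. Call the restriction of $F_r$ to $D_r$ the \emph{state} after $r$ rounds. Our algorithm enumerates all reachable states. Its efficiency comes from the fact that there are only $2^{O(k)}$ of them, however many teams there are.

Let $Z$ be the shift operator, $(ZG)(y)=G(y-1)$. Let $\Delta=1-Z$ and $P=(1+Z+Z^2+Z^3)/4$. The operator $P$ describes a move without rounding.

\begin{lemma}\label{lem:smooth}
For any outcomes, the error $E_r=F_r-P^rF_0$ satisfies $|E_r(y)|\le12\sqrt r$ and $|\Delta^2E_r(y)|\le200$ for all $y$.
\end{lemma}

\begin{proof}
Let $\varepsilon_j(y)$ be part $j$ of the split of $F_r(y)$, minus $F_r(y)/4$. The four functions $\varepsilon_j$ sum to zero, and their partial sums have absolute value at most~1. Summation by parts gives
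\[
F_{r+1}-PF_r=\sum_{j=0}^3Z^j\varepsilon_j=\Delta R_r,\qquad\text{where }R_r=\sum_{j=0}^2Z^j(\varepsilon_0+\dots+\varepsilon_j).
\]
Thus $|R_r|\le3$ and $E_r=\sum_{i=0}^{r-1}\Delta P^iR_{r-1-i}$.

For a polynomial in $Z$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $A=(1+Z)/2$. Since the binomial coefficients are unimodal,
\[
\|\Delta A^i\|=2^{1-i}\binom{i}{\lfloor i/2\rfloor}\le\frac2{\sqrt{i+1}}.
\]
We have $P=A\cdot(1+Z^2)/2$, and both factors have norm~1. Therefore
\[
\|\Delta P^i\|\le\frac2{\sqrt{i+1}}\qquad\text{and}\qquad
\|\Delta^3P^i\|\le\|\Delta A^{\lfloor i/3\rfloor}\|^3\le\frac8{(\lfloor i/3\rfloor+1)^{3/2}}.
\]
Summing over $i$ yields $|E_r|\le3\cdot4\sqrt r$ and $|\Delta^2E_r|\le72\sum_{q\ge1}q^{-3/2}<200$.
\end{proof}

A state is an integer vector of length at most $3k+1$. It is determined by its first two entries and its second differences. The function $P^rF_0$ does not depend on the outcomes. So by Lemma~\ref{lem:smooth}, at most $(24\sqrt k+1)^2\cdot401^{3k}$ states are reachable after $r$ rounds.

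We compute the initial state in one pass over the input. Given a reachable state after $r$ rounds, we try all outcomes of the games that contain a rank $F_r(y)$ with $y\in D_r$. There are at most $24^{3k+1}$ combinations, and by~\eqref{eq:round} they produce exactly the possible next states. After each round we remove duplicates by sorting. In the end we know the minimum of $F_k(\theta)$. By Lemma~\ref{lem:win}, the best rank that $t_1$ can reach is this minimum plus one.

\begin{theorem}\label{thm:alg}
For arbitrary $b$, \DT{} can be solved with $O(n)+2^{O(k)}$ arithmetic operations on list inputs, and in time $2^{O(k)}$ times a polynomial in the input length on histogram inputs. In particular, on list inputs with $k=O(\log n)$ it can be solved in polynomial time.
\end{theorem}

\end{document}
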